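\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}
\title{Counting Proofs for Near-Optimal Rate Allocation in Single-Hop Networks With Delay Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives counting proofs of the two theorems of Jaramillo, Srikant, and Ying on scheduling packets with deadlines in single-hop wireless networks. Their main theorem says that, for i.i.d.\ frames, arrivals of finite variance, and feasible loss requirements, a max-weight rule driven by deficit counters comes within $O(\epsilon)$ of the optimal weighted rate. We prove it without a Lyapunov function, by pairing each step down of a counter with an earlier step up. This argument needs less apparatus than the standard drift proof, although it is about as long. Their second theorem says that a greedy policy is optimal in colocated networks when the packets of a frame share their arrival time and deadline and the channel is independent between slots. We give a shorter proof, which reduces it to picking the largest numbers from a list.
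\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} this paper we revisit the analysis of a scheduler for real-time traffic proposed by Jaramillo, Srikant, and Ying \cite{JSY}. Each link keeps a counter of the service it is owed, and in every frame the network applies the max-weight rule \cite{Tassiulas92} to fixed link weights plus $\epsilon$ times these counters. Frames and deficit counters were introduced for access-point networks in \cite{Hou09a}, carried over to ad hoc networks in \cite{Jaramillo10}, and adapted to heterogeneous deadlines in \cite{JSY}.

The main theorem of \cite{JSY} bounds the optimality gap of this scheduler by $O(\epsilon)$. Its proof follows \cite{Neely05} and rests on a bound for the drift of a quadratic Lyapunov function. The simplest proof we know, and the closest to ours, is the drift-plus-penalty argument in \cite{Neely10} and \cite[Sec.~II]{Neely14}. It squares the queue recursion, adds a multiple of the objective, compares the result with that of a randomized policy, and telescopes.

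The second theorem of \cite{JSY}, a relative of the $c\mu$ rule \cite{Buyukkoc85}, shows that the scheduler becomes greedy in a colocated network. It is proved there by dynamic programming and an interchange of two slots. An interchange argument within the class of priority policies appears in \cite{Hou09c}. Another route goes through the polymatroid structure of the capacity region \cite{Hou11,Lashgari12}.

Our contributions are the following:
\begin{enumerate}
\item We prove the main theorem under its original assumptions: i.i.d.\ frames, arrivals of finite variance, and feasible loss requirements. We keep the usual max-weight comparison. The Lyapunov function, the drift bound, and the telescoping are replaced by one observation: a counter can only come down through a level that it has climbed.
\item From the same pairing we recover the guarantees of \cite{JSY} on loss and, under their additional hypotheses, on the deficits. We also get a smaller constant in the gap when each link receives at most one packet per frame.
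\item We prove the greedy theorem without dynamic programming, interchanges, or submodularity. As in \cite{JSY}, the network is colocated, the channel is independent between slots, and all packets arrive at the start of the frame and expire at its end. We allow any number of packets per link.
\end{enumerate}

The gain in the first item is limited. It is a saving in concepts and calculation, and we do not claim a proof shorter than that of \cite{Neely14}: our counting lemma can also be checked in two lines by squaring. The proof in the third item is both shorter and more elementary than the earlier proofs known to us.

Sections \ref{model} and \ref{formulation} recall the model and the static problem. Section \ref{online} treats the scheduler when the channel state is known, and Section \ref{unknown} turns to unknown channel state and the greedy policy. Section \ref{conclusions} concludes.

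\section{Network Model}
\label{model}

We use the model of \cite{JSY}. There is a finite set of links $\mathcal{L}$, and slots are grouped into frames of length $T$. For vectors indexed by links we write $u\cdot v=\sum_{l}u_lv_l$ and $\|u\|^2=u\cdot u$, and inequalities are componentwise.

The symbol $a$ stands for the arrivals of one frame, together with their arrival slots and their deadlines, all of which lie within the frame. It is revealed when the frame starts. The number $a_l$ of packets arriving at link $l$ has mean $\lambda_l$ and finite variance $\sigma_l^2$. The channel state $c$ is independent of $a$, and the pairs $(a(k),c(k))$ of frames $k=1,2,\ldots$ are i.i.d. Until Section \ref{unknown}, $c$ is also revealed when the frame starts.

Link $l$ may lose at most a fraction $p_l$ of its packets, so it requires the rate
\begin{equation*}
r_l \stackrel{def}{=} \lambda_l(1-p_l)>0 .
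\end{equation*}

\section{Static Problem Formulation}
\label{formulation}

A schedule $s$ sends an integer number $s_{lt}\ge 0$ of packets over link $l$ in slot $t$. We put $s_l=\sum_t s_{lt}$ and $v\cdot s=\sum_l v_ls_l$. Let $\mathcal{S}(a,c)$ be the set of schedules that respect the interference, channel, and deadline constraints. All we need to know about this set is that it is finite and nonempty, and that its members satisfy $s_l\le a_l$.

The capacity region $\mathcal{C}$ consists of the vectors $\mu$ for which there are distributions $Pr(s|a,c)$ on $\mathcal{S}(a,c)$ with
\begin{equation}
\label{capacity}
\mu_l\le E\Big[\sum_{s\in\mathcal{S}(a,c)} s_l\,Pr(s|a,c)\Big] \mbox{ for all } l\in\mathcal{L}.
\end{equation}
Given weights $w\ge 0$, the static problem is
\begin{equation}
\label{static}
\max\{\,w\cdot\mu : \mu\in\mathcal{C},\ \mu\ge r\,\}.
\end{equation}
As in \cite{JSY}, we assume throughout that it has a solution $\mu^*$.

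\section{Online Algorithm and Its Convergence Analysis}
\label{online}

\subsection{Scheduler}

Fix $\epsilon>0$ and a vector $d(1)$ of non-negative integers. In frame $k$ the scheduler of \cite{JSY} chooses
\begin{equation}
\label{scheduler}
s(k)\in\mathop{\arg\max}_{s\in\mathcal{S}(a(k),c(k))}\ [w+\epsilon d(k)]\cdot s
\end{equation}
and delivers $I_l(k)=s_l(k)$ packets over link $l$. Each packet that arrived at link $l$ is marked with probability $1-p_l$, by an independent coin that the scheduler does not see. If $\tilde a_l(k)$ packets are marked, the deficit counter becomes
\begin{equation}
\label{update}
d_l(k+1)=[d_l(k)+\tilde a_l(k)-I_l(k)]^+ .
\end{equation}
Both $\tilde a_l(k)$ and $I_l(k)$ lie between $0$ and $a_l(k)$, so
\begin{equation}
\label{increment}
|\tilde a_l(k)-I_l(k)|\le a_l(k).
\end{equation}
In particular, all the expectations below are finite.

\subsection{Convergence Results}
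\label{convergence}

The analysis has one probabilistic ingredient and one deterministic ingredient. The first is the standard max-weight comparison \cite{Tassiulas92,Neely05}, which we justify here. The other proofs are in the appendixes.

\begin{fact}
\label{maxweight}
For every $\mu\in\mathcal{C}$ and every frame $k$,
\begin{equation*}
E\big[w\cdot(\mu-I(k))\big]\le\epsilon\,E\big[d(k)\cdot(I(k)-\mu)\big].
\end{equation*}
Indeed, the maximum in \eqref{scheduler} is at least the average under the distribution in \eqref{capacity}. Since $d(k)$ is independent of $(a(k),c(k))$, this gives $E[(w+\epsilon d(k))\cdot(I(k)-\mu)]\ge 0$.
$\hfill\diamond$
\end{fact}

For the second, think of $\epsilon d_l$ as a price, charged when the counter goes up and refunded when it goes down. Fact \ref{maxweight} will bound the optimality gap by the excess of refunds over charges. If the price followed the counter step by step, there would be no excess. The only error comes from holding the price fixed during a frame, and the next lemma bounds it.

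\begin{lemma}
\label{pairing}
Let $q(1)\ge 0$ and $x(1),\ldots,x(K)$ be integers, and let $q(k+1)=[q(k)+x(k)]^+$. Then
\begin{equation*}
-\sum_{k=1}^K q(k)x(k)\le q(1)^2+\sum_{k=1}^K x(k)^2 .
\end{equation*}
The inequality remains true if $\frac12 q(K+1)^2$ is added to its left side.
$\hfill\diamond$
\end{lemma}

The first assertion is enough for the main theorem \cite[Theorem~1]{JSY}. Let
\begin{equation*}
B\stackrel{def}{=}\sum_{l\in\mathcal{L}}(\lambda_l^2+\sigma_l^2).
\end{equation*}

\begin{theorem}
\label{main}
Suppose that the frames are i.i.d., the arrivals have finite variance, and \eqref{static} has a solution $\mu^*$. Then for all $\epsilon>0$ and $K\ge1$,
\begin{equation}
\label{gap}
E\Big[w\cdot\mu^*-\frac1K\sum_{k=1}^K w\cdot I(k)\Big]\le B\epsilon+\frac{\epsilon\|d(1)\|^2}{K}.
\end{equation}
Hence the $\limsup$ of the left side as $K\to\infty$ is at most $B\epsilon$. This last statement also holds for any random $d(1)$ that is independent of the frames.
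$\hfill\diamond$
\end{theorem}

The second assertion of Lemma \ref{pairing} gives the companion results of \cite{JSY}. The corollaries below keep the assumptions of Theorem \ref{main}, with $d(1)$ fixed.

\begin{corollary}
\label{deficits}
Suppose that some $\mu\in\mathcal{C}$ and $\gamma>0$ satisfy $\mu_l\ge r_l+\gamma$ for all $l$. Then
\begin{equation*}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K E\Big[\sum_{l\in\mathcal{L}}d_l(k)\Big]\le\frac{B}{\gamma}+\frac{w\cdot\lambda}{\gamma\epsilon}.
\end{equation*}
If $d(k)$ is an irreducible aperiodic Markov chain, as it is taken to be in \cite{JSY}, the same bound holds for $\lim_{k}E[\sum_l d_l(k)]$.
$\hfill\diamond$
\end{corollary}

The hypothesis in \cite{JSY} is that $(1+\Delta)\mu(\Delta)\in\mathcal{C}$ for some $\Delta>0$ and $\mu(\Delta)\ge r$. It gives ours with $\gamma=\Delta\min_l\mu_l(\Delta)$. As is known from \cite{Neely10}, the loss requirements are met even without such slack.

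\begin{corollary}
\label{qos}
For every link $l$,
\begin{equation*}
\liminf_{K\to\infty}E\Big[\frac1K\sum_{k=1}^K I_l(k)\Big]\ge r_l .
\end{equation*}
$\hfill\diamond$
\end{corollary}

When a counter moves by at most one unit per frame, we can simply count the pairs.

\begin{corollary}
\label{bernoulli}
If $a_l\le1$ for all $l$ and $d(1)=0$, then for every $K$ the left side of \eqref{gap} is at most $\epsilon\sum_l\lambda_lp_l(1-p_l)$.
$\hfill\diamond$
\end{corollary}

For the ten links simulated in \cite{JSY}, with $\lambda_l=0.6$ and $p_l=0.1$, this bound is $0.54\epsilon$. The proof in \cite{JSY} gives $5.7\epsilon$.

The ideas behind Lemma \ref{pairing} are not new. Balancing upward and downward crossings is classical in queueing theory \cite{Brill77}. Queue lengths are treated as prices in \cite{Ashlagi22}, where the welfare loss in a waiting list is bounded by the size of the price adjustments through a connection with stochastic gradient descent. Our argument is related to the drift proof as the accounting method of amortized analysis is to the potential method \cite{Tarjan85}: the unpaired charges add up to essentially the quadratic Lyapunov function. For Theorem \ref{main} we only need them to be non-negative.

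\section{Unknown Channel State}
\label{unknown}

\subsection{Per-Frame and Per-Slot Feedback}

In the other two models of \cite{JSY}, a link sends at most one packet per slot, and the channel of link $l$ is Bernoulli with mean $\bar c_l$ and is not seen in advance. The network chooses a policy $\rho$ from a finite set $\mathcal{P}(a)$. With per-frame feedback, the channel is constant over the frame and $\rho$ is a fixed schedule. With per-slot feedback, the channel $c_{lt}$ varies with the slot, and $\rho$ uses the feedback from earlier slots to choose among the links that hold an undelivered, unexpired packet.

In both cases let $m(\rho,a)$ be the vector of expected deliveries. The region $\mathcal{C}$ is defined as in \eqref{capacity}, with $m_l(\rho,a)Pr(\rho|a)$ as the summand, and the scheduler chooses
\begin{equation}
\label{policy}
\rho(k)\in\mathop{\arg\max}_{\rho\in\mathcal{P}(a(k))}\ [w+\epsilon d(k)]\cdot m(\rho,a(k)).
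\end{equation}
The counters follow \eqref{update}, where $I_l(k)$ is the number of packets delivered.\footnote{The update displayed in \cite[Sec.~VI]{JSY} omits the factor $c_l$ and so counts attempts. We read it as counting deliveries, in agreement with the capacity region and the scheduler given there.}

The conditional mean of $I(k)$ given $d(k)$, $a(k)$, and $\rho(k)$ is $m(\rho(k),a(k))$, so Fact \ref{maxweight} holds for the same reason as before. We still have $0\le I_l(k)\le a_l(k)$. The proofs use nothing else about the schedules, so Theorem \ref{main} and its corollaries hold in both models.

\subsection{The Greedy Policy in Colocated Networks}

Consider one frame with per-slot feedback in a colocated network, that is, one in which at most one link transmits per slot. Write $v=w+\epsilon d(k)\ge0$.

\begin{definition}
A policy is \emph{greedy} if, as long as undelivered packets remain, it gives each slot to a link that maximizes $v_l\bar c_l$ among the links holding such a packet.
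$\hfill\diamond$
\end{definition}

\begin{theorem}
\label{greedy}
In a colocated network with per-slot feedback, suppose that the channel is independent between slots, and that all packets arrive in slot $1$ with deadline $T$. Then every greedy policy solves \eqref{policy}.
$\hfill\diamond$
\end{theorem}

The case of one packet per link is \cite[Theorem~2]{JSY}. Our proof rewards attempts instead of deliveries, and fixes in advance the number of attempts that each link needs. Both devices are familiar in this model from \cite{Hou09a}, and their combination resembles Weber's proof of the Gittins index theorem \cite{Weber92}. Once they are applied, the greedy policy is best on every sample path, so no description of the capacity region is needed.

\section{Conclusions}
\label{conclusions}

We have proved the two theorems of \cite{JSY}, under their original assumptions, by counting. The $O(\epsilon)$ gap of the scheduler is bounded by the error made in holding prices fixed during a frame, and the same proof serves all three channel models. In the colocated setting of Theorem \ref{greedy}, the greedy policy is optimal because it makes the most valuable attempts from a supply that no policy can change.

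\appendices

\section{Proof of Lemma \ref{pairing}}
\label{app_pairing}

Put $q(0)=0$ and $x(0)=q(1)$, so that the counter starts from zero. For $k=0,\ldots,K$, carry out update $k$ as $|x(k)|$ unit steps, all up or all down, where a step down from $0$ leaves the counter at $0$. Charge $h$ for a step up to $h$, and refund $h$ for a step down from $h$.

For each $h\ge1$, the steps up to $h$ and the steps down from $h$ alternate, starting with a step up. Pair each of these steps down with the step up that precedes it. Paired amounts cancel, so
\begin{equation}
\label{balance}
\mbox{refunds}-\mbox{charges}\le 0 .
\end{equation}

Now replace every amount in update $k$ by $q(k)$. This turns the left side of \eqref{balance} into $-\sum_k q(k)x(k)$. Update $k$ has $|x(k)|$ amounts, each within $|x(k)|$ of $q(k)$, so the total changes by at most $\sum_{k=0}^K x(k)^2$. This proves the first assertion.

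For the second, the unpaired charges are $1,2,\ldots,q(K+1)$, so the right side of \eqref{balance} can be lowered to $-\frac12q(K+1)^2$.
\hfill$\blacksquare$

\emph{Remark:} Using the amount $h-\frac12$ in place of each $h\ge1$ puts the $j$th amount of update $k$ within $j-\frac12$ of $q(k)$. This halves the right side of the lemma, and gives exactly the inequality obtained by squaring the recursion and summing. Thus $B$ may be replaced by $B/2$ throughout, which is no larger than the constant $B_1$ in the proofs of \cite{JSY}.

\section{Proof of Theorem \ref{main}}

The marked arrivals $\tilde a(k)$ are independent of $d(k)\ge0$ and have mean $r\le\mu^*$. So Fact \ref{maxweight} gives
\begin{equation}
\label{oneframe}
E\big[w\cdot(\mu^*-I(k))\big]\le\epsilon\,E\big[d(k)\cdot(I(k)-\tilde a(k))\big].
\end{equation}
Sum over $k\le K$ and apply Lemma \ref{pairing} to each link, with $x(k)=\tilde a_l(k)-I_l(k)$. By \eqref{increment}, the right sides add up to at most $\epsilon(\|d(1)\|^2+KB)$, which is \eqref{gap}.

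If $d(1)$ is random, then \eqref{gap} holds conditionally on $d(1)$. Its left side never exceeds $w\cdot\mu^*$, so Fatou's lemma gives the bound on the $\limsup$.
\hfill$\blacksquare$

\section{Proofs of the Corollaries}

Let $\mu\in\mathcal{C}$ and $\gamma\ge0$ satisfy $\mu_l\ge r_l+\gamma$ for all $l$. Then \eqref{oneframe} holds with $\mu$ in place of $\mu^*$ and with $\epsilon\gamma E[\sum_l d_l(k)]$ subtracted from its right side. Its left side is at least $-w\cdot\lambda$. Summing, and using the second assertion of Lemma \ref{pairing}, we get
\begin{multline}
\label{both}
\gamma\sum_{k=1}^K E\Big[\sum_l d_l(k)\Big]+\frac12E\|d(K+1)\|^2\\
\le\|d(1)\|^2+K\Big(B+\frac{w\cdot\lambda}{\epsilon}\Big).
\end{multline}

\emph{Corollary \ref{deficits}:} The bound on time averages follows from \eqref{both}. For the limit we use the convergence theorem for irreducible aperiodic countable chains \cite[Ch.~1]{Norris97}: either $Pr(d(k)=y)\to0$ for all states $y$, or $Pr(d(k)=y)\to\pi(y)>0$ for all states $y$, where $\pi$ is a stationary distribution. The first case would force $E[\sum_l d_l(k)]\to\infty$, contrary to \eqref{both}. In the second case, Fatou's lemma applied to the time averages shows that $\sum_y\pi(y)\sum_l y_l$ obeys the stated bound. Stationarity gives $Pr(d(k)=y)\le\pi(y)/\pi(d(1))$, so $E[\sum_l d_l(k)]$ tends to this sum by dominated convergence.
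\hfill$\blacksquare$

\emph{Corollary \ref{qos}:} With $\mu=\mu^*$ and $\gamma=0$, \eqref{both} gives $E[d_l(K+1)]=O(\sqrt K)$. By \eqref{update},
\begin{equation*}
\sum_{k=1}^K I_l(k)\ge\sum_{k=1}^K\tilde a_l(k)-d_l(K+1).
\end{equation*}
Take expectations and divide by $K$.
\hfill$\blacksquare$

\emph{Corollary \ref{bernoulli}:} Fix a link $l$. Each update now has at most one step. Each pair in Appendix \ref{app_pairing} contributes $h-(h-1)=1$ to $\sum_k d_l(k)[I_l(k)-\tilde a_l(k)]$, and each unpaired step contributes at most $0$. If there are $U$ steps up and $D$ steps down, this sum is therefore at most
\begin{equation*}
\min\{U,D\}\le p_lU+(1-p_l)D .
\end{equation*}
A lost packet causes a step up with probability $1-p_l$, a delivered packet causes a step down with probability $p_l$, and there are no other steps. So the right side has mean $K\lambda_lp_l(1-p_l)$. Now sum \eqref{oneframe} over $k\le K$.
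\hfill$\blacksquare$

\section{Proof of Theorem \ref{greedy}}

Let $s_{lt}$ indicate that policy $\rho$ attempts link $l$ in slot $t$. It depends only on earlier slots and is therefore independent of $c_{lt}$. Hence
\begin{equation}
\label{attempts}
v\cdot m(\rho,a)=E\Big[\sum_{l,t}v_lc_{lt}s_{lt}\Big]=E\Big[\sum_{l,t}v_l\bar c_l\,s_{lt}\Big].
\end{equation}

Draw in advance, independently for each link $l$, an i.i.d.\ Bernoulli sequence with mean $\bar c_l$, and let its $j$th term be the outcome of the $j$th attempt on $l$. Each slot reads at most one term, which is independent of the past, so every policy has the same law as before.\footnote{If the policy is also told the channel states of the idle links after each slot, draw them from their conditional law given the outcome of that slot.} Let $G_l\le\infty$ be the number of attempts that link $l$ needs for $a_l$ successes, and give the link $G_l$ cards, each worth $v_l\bar c_l\ge0$. The cards do not depend on the policy.

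Let each attempt take one card from its link. A link then holds an undelivered packet exactly as long as it holds a card, and \eqref{attempts} is the expected worth of the cards taken. Any policy takes at most $T$ cards. A greedy policy takes the $T$ most valuable ones, or all of them if there are fewer.
\hfill$\blacksquare$

\end{document}
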